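# Resilience to dynamical concentration disturbances forces a hidden integral structure in mass-action systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A species is absolute concentration robust (ACR) if it has the same concentration at all positive steady states. Cappelletti, Gupta and Khammash found a linear constrained integrator in a class of ACR systems, and deduced that these systems resist time-varying disturbances. We prove converse results for mass-action systems of any deficiency. First, concentration disturbances in given directions cannot cause a lasting offset along bounded persistent solutions if and only if, on every compact set of positive states on one side of the set point, there is a polynomial constrained integrator blind to these directions. Second, near a regular steady state of a system that rejects constant disturbances, exactly one of two things happens. Either a single analytic integrator, possibly fed through a filter, excludes lasting offsets under small disturbances, or arbitrarily small periodic disturbances of any prescribed period hold the species at a constant wrong value. Finitely many Lie brackets decide which. Third, at a nondegenerate steady state, small periodic disturbances of a nonresonant period preserve the mean concentration if and only if there is an exact integrator on an invariant algebraic manifold. If the disturbed system is accessible, this integrator is necessarily a rational function plus a combination of logarithms of polynomials.

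## 1 Introduction

A cell often has to keep the concentration of a species $X_n$ at a prescribed level $q$ while its surroundings change. The species is *absolute concentration robust* (ACR) if $x_n=q$ at every positive steady state, and Shinar and Feinberg gave a structural condition for this in networks of deficiency one [1]. However, a module in a cell is rarely at steady state. Its species are produced, degraded and sequestered by other modules, at rates that vary in time [2].

Cappelletti, Gupta and Khammash [3] showed that the systems of [1] withstand such disturbances. These systems contain a linear *constrained integrator* (CI) in the sense of [4], that is, a function of the state whose derivative is a multiple of the error $x_n-q$. If the disturbances do not act on the CI, they cannot keep $X_n$ away from $q$ unless some species approaches zero or infinity. This is a sufficient condition, and [3] also exhibits an ACR system with no linear CI. Two questions remain. Does resilience to dynamical disturbances *require* an integrator? If so, what can the integrator look like?

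For constant disturbances, the first question belongs to the internal model principle [5]. Sontag proved a nonlinear version for a single input generated by an autonomous system, assuming that certain vector fields are complete and commute [6]. In reaction networks, linear integrators have been shown to underlie adaptation that is maximally robust [7] or independent of the kinetics [8]. For mass-action kinetics, collections of subsidiary integrals are constructed in [9]. The results of [7, 8, 9] concern steady states, while those of [3, 10, 11] on time-varying disturbances give sufficient conditions. The two problems are different: Section 2.1 presents a network that rejects two disturbances when they are constant, resists small time-varying values of either one, and fails when they vary together.

Our first contribution is a global converse to the result of [3], for concentration disturbances of any size and with no assumption on the network. Resilience is equivalent to the existence of polynomial CIs on the compact sets lying on either side of the set point (Theorem 4.1).

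Our main result is a dichotomy near a regular steady state of a system that rejects constant disturbances (Theorem 4.2). Either there is a single analytic CI, which may receive the error through a filter, or the system has *false steady states*. These are small periodic solutions along which $x_n$ is exactly constant and different from $q$. The alternative is decided by a nonlinear version of the orthogonality condition of [3]. Any number of disturbances is allowed, and neither stability nor commutation of vector fields is assumed.

We then answer the second question for integrators with a polynomial weight, at nondegenerate steady states of accessible systems (Theorem 5.1). Every such integrator that is blind to the disturbances is a rational function plus logarithms of polynomials. The linear integrators of [3] and those of the exponential and logistic controllers [12] are instances of this one form. It is known from dissipativity theory that vanishing cycle integrals produce a storage function [13]. What we add is the closed form, and the fact that small disturbances of a single period suffice to detect it. The effect of periodic inputs on averages is also studied under the name of gain of entrainment [14].

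The proofs are in the Supplementary Material, where the classical tools they use are credited.

## 2 Examples of disturbed ACR systems

### 2.1 An illustrative example

Consider the mass-action system

$$A+B\xrightarrow{\kappa_1}B+C\underset{\kappa_3}{\overset{\kappa_2}{\rightleftharpoons}}2B,\qquad B\underset{\kappa_5}{\overset{\kappa_4}{\rightleftharpoons}}2E\xrightarrow{\kappa_6}2D,\qquad C\xrightarrow{\kappa_7}A,\qquad D\xrightarrow{\kappa_8}E. \tag{1}$$

The species $A$ is ACR with value $q=\kappa_3\kappa_7/(\kappa_1\kappa_2)$ [15], and this is the system shown in [3] to have no linear CI. Add an extra flux $u_1(t)$ through $B\to2E$, and a load $u_2(t)$ that produces or removes $A$. For constant $u_1,u_2$, every positive steady state still has $x_A=q$.

We will prove that, for all rate constants and near every positive steady state, neither disturbance alone can cause a lasting offset. Together they can. For every smooth, positive, non-constant periodic profile of $x_B$, some periodic $u_1,u_2$ produce this profile while $x_A$ stays at a constant value larger than $q$. An observer of $A$ sees a perfectly steady concentration at the wrong level.

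### 2.2 The EnvZ-OmpR system under load

The osmoregulation model studied in [1, 3] is

$$X_1\underset{\kappa_2}{\overset{\kappa_1}{\rightleftharpoons}}X_2\underset{\kappa_4}{\overset{\kappa_3}{\rightleftharpoons}}X_3\xrightarrow{\kappa_5}X_4,\quad X_4+X_5\underset{\kappa_7}{\overset{\kappa_6}{\rightleftharpoons}}X_6\xrightarrow{\kappa_8}X_2+X_7,\quad X_1+X_7\underset{\kappa_{10}}{\overset{\kappa_9}{\rightleftharpoons}}X_8\xrightarrow{\kappa_{11}}X_1+X_5. \tag{2}$$

Here $X_1,\dots,X_4$ are forms of EnvZ, $X_5$ is OmpR, $X_6$ and $X_8$ are intermediates, and $X_7$ is the ACR species OmpR-P. By [3], there is a linear function $\psi$, independent of $x_7$, with $\dot\psi=x_1(x_7-q)$. Hence a load on OmpR-P cannot cause a lasting offset. We will show that, for all rate constants, arbitrarily small periodic loads nevertheless shift its mean.

## 3 Terminology and known results

Let $\dot x=f(x)$ be a mass-action system with $d$ species and stoichiometric subspace $\mathcal S$. We study

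$$\dot x=f(x)+\sum_{j=1}^m u_j(t)\,g_j(x), \tag{3}$$

where $u$ is measurable and locally bounded, and each $g_j$ is a monomial times a constant vector $v_j$. This includes fluctuations of rate constants. If $g_j=v_j$ for all $j$, we speak of *concentration disturbances*.

The *error* is $e(x)=x_n-q$. We write $L_X\phi=d\phi(X)$ for the derivative of $\phi$ along a vector field $X$, and $[X,Y]=DY\,X-DX\,Y$ for the Lie bracket. A function $\phi$ is *blind* to the disturbances if $L_{g_j}\phi=0$ for all $j$. It is a *CI with weight $r$* if $L_f\phi=r\,e$.

**Definition 3.1.** A solution of (3) on $[0,\infty)$ has a *lasting offset* if $\liminf_{t\to\infty}e>0$ or $\limsup_{t\to\infty}e<0$. The system is *resilient* if no solution that stays in a compact subset of $\mathbb R^d_{>0}$ has a lasting offset.

We say that $x_n$ *oscillates around $q$* if $e$ takes both signs at arbitrarily large times. The following is contained in Theorems 4.1, 4.2 and 6.1 of [3].

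**Theorem 3.1.** *Assume that the network has deficiency one, that a positive steady state exists, and that two non-terminal complexes differ only in $X_n$. Let $q$ be the ACR value. Then there is a linear CI whose weight is positive on $\mathbb R^d_{>0}$. If it is blind to the disturbances, then along every solution that stays in a compact subset of $\mathbb R^d_{>0}$, either $x_n$ oscillates around $q$ or $\int_0^\infty|e|\,dt<\infty$. In particular, the system is resilient.*

For the local results we fix a positive steady state $c$ with $c_n=q$, and we work in the invariant affine space $c+V$, where $V=\mathcal S+\operatorname{span}\{v_j\}$. Let $J$ be the restriction of $Df(c)$ to $V$, and let $G$ be the matrix with columns $g_j(c)$. We call $c$ *nondegenerate* if

$$\operatorname{Im}J+\operatorname{Im}G=V.$$

This holds whenever $Df(c)$ is invertible on $\mathcal S$.

A *steady pair* is a pair $(x,u)$ at which the right-hand side of (3) vanishes. The system *rejects constant disturbances* if $e=0$ at all steady pairs near $(c,0)$. This is necessary for resilience. If the $v_j$ are linearly independent modulo $\mathcal S$, it follows from ACR.

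## 4 Resilience requires an integrator

### 4.1 A global characterization

**Theorem 4.1.** *Consider any mass-action system with concentration disturbances. The following are equivalent.*

1. *The system is resilient.*
2. *For every compact set $K\subset\mathbb R^d_{>0}$ on which $e>0$, or on which $e<0$, there is a polynomial $\phi$ that is blind to the disturbances and is a CI on $K$ with positive weight.*

The polynomial may depend on $K$, and the theorem does not describe what happens where $x_n=q$. Near a steady state we can say much more.

### 4.2 Control Theory background

Assume that $c$ is nondegenerate and that constant disturbances are rejected. Near $(c,0)$ the steady pairs form a manifold with tangent space $\ker(J|G)$, and $e$ vanishes on it. Hence there is a unique covector $\gamma$ on $V$ with

$$\gamma J=de,\qquad\gamma G=0. \tag{4}$$

This is the integrator of the linearized system. The question is whether it survives in the nonlinear one.

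The system has *relative degree* $\rho\ge1$ at $c$ if $L_{g_j}L_f^ie\equiv0$ for all $j$ and all $i<\rho-1$, and, after relabeling, $a=L_{g_m}L_f^{\rho-1}e$ is non-zero at $c$. If some disturbance changes $x_n$ directly, as a load on $X_n$ does, then $\rho=1$. We can use $u_m$ to clamp $x_n$ at $q$, and leave $w=(u_1,\dots,u_{m-1})$ free. This gives the *clamped system*, also known as the zero dynamics [16]:

$$\dot x=Z_0+\sum_{j=1}^{m-1}w_jZ_j,\qquad Z_0=f-\frac{L_f^\rho e}{a}\,g_m,\qquad Z_j=g_j-\frac{L_{g_j}L_f^{\rho-1}e}{a}\,g_m.$$

It evolves on the manifold $H=\{e=L_fe=\dots=L_f^{\rho-1}e=0\}$.

Let $\mathcal L(x)$ be the span at $x$ of $Z_0,\dots,Z_{m-1}$ and all their iterated brackets. The *zeros* of the system are the uncontrollable eigenvalues of the linearization at $c$ of the clamped system on $H$. They are the usual invariant zeros, and (4) forces $0$ to be one of them.

**Definition 4.1.** The steady state $c$ is *regular* if

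- (R1) it is nondegenerate;
- (R2) the system has a relative degree at $c$;
- (R3) $0$ is a simple zero, and no other zero lies on the imaginary axis;
- (R4) $\dim\mathcal L(x)$ is the same at all steady pairs $(x,u)$ near $(c,0)$.

By semicontinuity of rank, $\dim\mathcal L$ is locally constant on an open dense set of steady pairs. Our proofs use only that the vector fields are polynomial, so any of these pairs can serve as base point.

### 4.3 An integrator or a false steady state

A solution in $c+V$ is *$\delta$-small* if $x-c$ and $u,\dot u,\dots,u^{(\rho-1)}$ are bounded by $\delta$ on $[0,\infty)$. The system is *locally resilient* if, for some $\delta>0$, no $\delta$-small solution has a lasting offset. A *false steady state* is a smooth periodic solution $(x,u)$ along which $x_n$ is constant and different from $q$.

**Definition 4.2.** A *filtered CI* consists of analytic functions $\phi$ and $\zeta=(\zeta_1,\dots,\zeta_l)$ near $c$, with $l\ge0$ and $\zeta(c)=0$, such that along all solutions near $(c,0)$

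$$\dot\phi=\sum_{i<\rho}r_i\,e^{(i)}+s\,\zeta,\qquad\dot\zeta=\sum_{i<\rho}b_i\,e^{(i)}+\mathsf C\,\zeta. \tag{5}$$

The coefficients $r_i,s,b_i,\mathsf C$ are analytic functions of $(x,u)$. At $(c,0)$, the matrix $\mathsf C$ must have no eigenvalue on the imaginary axis, and the *gain* $r_0-s\,\mathsf C^{-1}b_0$ must be non-zero.

The disturbances may modulate the coefficients in (5), but only the error drives these equations. For $\rho=1$ and $l=0$ they reduce to $\dot\phi=r_0\,e$.

**Theorem 4.2.** *Assume that (3) rejects constant disturbances and that $c$ is regular. The following are equivalent.*

- *(a) The system is locally resilient.*
- *(b) For some $T>0$ and $\delta>0$, there is no $\delta$-small $T$-periodic false steady state.*
- *(c) The covector $\gamma$ annihilates $\mathcal L(c)$.*
- *(d) The system has a filtered CI.*
- *(e) For some $\delta>0$, along every $\delta$-small solution either $x_n$ oscillates around $q$ or $\int_0^\infty|e|\,dt<\infty$.*

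*In particular, if there is no filtered CI, then there are arbitrarily small false steady states of every period.*

Statement (e) is the local form of the conclusion of Theorem 3.1. At a regular steady state, that conclusion can therefore only arise from an integrator.

**Example 4.1.** The filter cannot be omitted. Consider the mass-action equations

$$\dot x=1-bx+u_2,\qquad\dot y=x-y,\qquad\dot b=wb(y-1),\qquad\dot w=1-w+u_1,$$

with $c=(1,1,1,1)$ and $e=x-1$. A filtered CI is given by $\phi=\log b$ and $\zeta=y-1$.

Suppose that a smooth $\phi$ satisfied $\dot\phi=r\,e$ for all small $u$. On $\{x=1\}$ we would have $\phi_x=\phi_w=0$ and $wb\,\phi_b=\phi_y$. Since $\phi$ does not depend on $w$ there, $\phi_b=\phi_y=0$. Thus $d\phi(c)=0$, and linearization gives $r(c,0)=0$.

### 4.4 Consequences for insulators

If $m=1$, then $\mathcal L(x)=\mathbb RZ_0(x)$ vanishes at steady pairs, so (R4) and (c) hold automatically. This applies to a module whose output is consumed by a downstream system.

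**Corollary 4.3.** *Let $X_n$ be an ACR species that appears in a conservation law, and let the only disturbance be a load on $X_n$. If (R1) and (R3) hold at $c$, then the system is locally resilient. If moreover all zeros other than $0$ have negative real part, then near $c$ there is an analytic CI that is blind to the load and has non-vanishing weight.*

## 5 Integrators in closed form

Resilience does not imply that the error averages to zero. We now determine when it does, and more generally when a weighted error $h=r\,e$ does.

Let $h$ be any polynomial with $h(c)=0$. Adjoin to (3) the equation $\dot\theta=h(x)$. The vector fields of the extended system are $(f,h)$ and $(g_j,0)$, and their iterated brackets are pairs $(X,h_X)$ that are polynomial in $x$.

Call $T>0$ *nonresonant* if $J$ has no non-zero eigenvalue in $(2\pi i/T)\mathbb Z$. This excludes at most a discrete set of periods. Let $\Omega$ be the set of points of $c+V$ at which $f,g_1,\dots,g_m$ and their brackets span $V$. The system is *accessible* if $c\in\Omega$. In that case the complement of $\Omega$ is a proper algebraic subset.

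**Theorem 5.1.** *Let $c$ be nondegenerate and let $T$ be nonresonant. The following are equivalent.*

- *(a) $\int_0^Th\,dt=0$ along all smooth $T$-periodic solutions $(x,u)$ that are uniformly close enough to $(c,0)$.*
- *(b) There is a covector $\gamma$ with $\gamma J=dh(c)$ and $\gamma G=0$, such that $\gamma X(c)=h_X(c)$ for every bracket $(X,h_X)$.*
- *(c) There is an analytic manifold $\mathcal N\ni c$, which coincides near $c$ with an algebraic set and to which $f,g_1,\dots,g_m$ are tangent. On $\mathcal N$ there is an analytic function $\phi$ with rational differential, such that $L_f\phi=h$ and $L_{g_j}\phi=0$ for all $j$.*

*If these statements hold and the system is accessible, then $\mathcal N$ is open in $c+V$, and near $c$ the function $\phi$ is unique up to a constant and has the form*

$$\phi=R+\sum_i\lambda_i\log P_i. \tag{6}$$

*Here $R$ is rational, the $P_i$ are polynomials and the $\lambda_i$ are constants, all over $\mathbb C$. Moreover, for disturbances of any size, a solution starting in $\Omega$ never meets a singularity of (6), and*

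$$\int_0^th\,dt'=\phi(x(t))-\phi(x(0)),$$

*with the logarithms continued along the solution.*

If any function, however irregular, has increments $\int h\,dt$ along all solutions near $c$, then (a) holds. The theorem therefore classifies the blind CIs with polynomial weight. Conjugate terms in (6) combine into real logarithms and arctangents.

**Example 5.1.** Delete from (1) the reactions involving $D$ or $E$, and keep the load on $A$. With $\nu=\kappa_7/\kappa_2$, direct differentiation gives

$$\frac d{dt}\big(x_B+x_C+\nu\log x_B\big)=\kappa_1x_B(x_A-q).$$

The linearization at a positive steady state is controllable, so the system is nondegenerate and accessible. Hence this is the only blind CI with this weight, up to a constant, and the logarithm cannot be avoided.

**Example 5.2.** Arbitrary rational and logarithmic terms occur in (6). Let $\psi$ be a real function near $\mathbf 1\in\mathbb R^k$ with $d\psi=Q^{-1}\sum_iF_i\,dz_i$, where $F_i,Q$ are polynomials and $Q(\mathbf 1)>0$. Consider

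$$\dot x=1-bx+u_0,\quad\dot b=b\Big(x-1-\sum_iF_iz_i(w_i-z_i)\Big),\quad\dot z_i=Qz_i(w_i-z_i),\quad\dot w_i=1-w_i+u_i.$$

Every negative term contains the variable being differentiated, so for $u=0$ these are mass-action equations [17]. The steady state with all entries equal to $1$ is linearly stable, and the linearization is controllable. The integrator of $x-1$ is $\log b+\psi(z)$.

## 6 A method to detect the integrator

Conditions 4.2(c) and 5.1(b) are finite. Consider the module generated by the brackets of length at most $k$, over $\mathbb R[x,1/a]$ in the first case and over $\mathbb R[x]$ in the second. These modules increase with $k$, and two consecutive ones eventually coincide because the ring is Noetherian. By the Leibniz rule they never grow again. For algebraic data, Gröbner bases detect this step, and it remains to evaluate finitely many vectors at $c$.

In the examples of Section 2, one bracket of length three is enough (see Section D). For (1) with both disturbances,

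$$\gamma\,[Z_1,[Z_1,Z_0]](c)=-2q/c_B^2\ne0. \tag{7}$$

For (2) with a load on OmpR-P and $h=e$, the obstruction to 5.1(b) is

$$-2\kappa_9(\kappa_1+\kappa_9q+\kappa_{10}+\kappa_{11})\ne0. \tag{8}$$

Thus rejecting constant disturbances does not imply resilience, and resilience does not imply preservation of the mean. In both examples the separation holds for all rate constants.

## 7 Discussion

The integral structure found in [3] is necessary as well as sufficient, once nonlinear integrators are allowed. Globally it takes the form of one-sided polynomial CIs, and near a regular steady state that of a single filtered CI. For the design of insulators, example (1) shows that it is not enough to test constant disturbances, or to test time-varying ones separately.

Some questions remain open. Theorem 4.2 does not cover multiple zeros at the origin or other zeros on the imaginary axis. As in [3], we do not prove that solutions stay bounded and persistent. Finally, our disturbances are external. It would be interesting to know which of the functions (6) have a counterpart when the fluctuations come from low copy numbers.

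---

# Supplementary Material

## A Known results

**Leaves** [18]. Given a family of analytic vector fields, let $\mathcal L(x)$ be the span at $x$ of the fields and their iterated brackets. The state space is partitioned into connected immersed analytic submanifolds, called leaves, whose tangent space at each point $x$ is $\mathcal L(x)$. The flows of the fields and of their brackets preserve the leaves.

Combinations of the fields and their brackets with analytic coefficients form a Lie algebra. Hence a feedback, which replaces $Z_0$ by $Z_0+\sum_{j\ge1}a_jZ_j$ with analytic $a_j$, does not change $\mathcal L(x)$.

**Pole placement.** For a pair of matrices $(\mathsf A,\mathsf B)$, take the smallest $\mathsf A$-invariant subspace containing $\operatorname{Im}\mathsf B$. The *uncontrollable eigenvalues* are those of the map induced by $\mathsf A$ on the quotient, with algebraic multiplicity. There is a matrix $\mathsf K$ such that the spectrum of $\mathsf A+\mathsf B\mathsf K$ consists of these eigenvalues and of numbers with negative real part.

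**Superposition principle** [19, Theorem 8.2.1]. Let $\sigma$ be a probability measure and $v$ a bounded Borel vector field with $\operatorname{div}(v\sigma)=0$. For every $T$, there is a probability measure on the solutions of $\dot z=v(z)$ on $[0,T]$ under which each $z(t)$ has law $\sigma$.

The next lemma is classical (compare [20]). We include a proof because we need the statement on poles.

**Lemma A.1.** *A closed rational one-form $\omega$ on $\mathbb C^k$ can be written as $dR+\sum_i\lambda_i\,dP_i/P_i$, where every $P_i$ and every irreducible factor of the denominator of $R$ is a pole of $\omega$.*

*Proof.* Write $\omega=\sum_i\omega_i\,dx_i$ and $\mathbb K=\mathbb C(x_2,\dots,x_k)$. Partial fractions give

$$\omega_1=\partial_1R_1+\sum_\alpha\frac{\varrho_\alpha}{x_1-\alpha},$$

with $R_1\in\mathbb K(x_1)$ and with $\alpha,\varrho_\alpha$ algebraic over $\mathbb K$. For $i\ge2$, the residue of $\partial_i\omega_1$ at $\alpha$ is $\partial_i\varrho_\alpha$. It vanishes because $\partial_i\omega_1=\partial_1\omega_i$. So $\varrho_\alpha\in\mathbb C$, and conjugate roots have the same residue. The sum is therefore $\sum_i\lambda_i\,\partial_1P_i/P_i$ for irreducible polynomials $P_i$.

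The form $\omega-dR_1-\sum_i\lambda_i\,dP_i/P_i$ is closed and has no $dx_1$ term, so it does not involve $x_1$. Induction on $k$ gives the decomposition.

Take the $P_i$ irreducible and pairwise non-proportional, with $\lambda_i\ne0$. A pole of $R$ is a pole of $dR$ of order at least two, which the logarithmic terms cannot cancel. If $R$ has no pole along $P_i$, then nothing cancels $\lambda_i\,dP_i/P_i$. ∎

## B Families of periodic solutions

Let $Z_0,\dots,Z_k$ be analytic vector fields near $0\in\mathbb R^N$, with $Z_0(0)=0$ and $\mathsf A=DZ_0(0)$. Consider

$$\dot z=Z_0(z)+\sum_{j=1}^kw_j(t)Z_j(z). \tag{B.1}$$

Fix $T>0$. The implicit function theorem, applied to the integral equation, shows that the solution on $[0,T]$ depends analytically on $(z(0),w)$ near the origin of $\mathbb R^N\times L^1$. The same holds with additional analytic parameters. Let $\Phi(z,w)$ be the time-$T$ map. If $\mathsf A$ has no non-zero eigenvalue in $(2\pi i/T)\mathbb Z$, then

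$$\exp(T\mathsf A)-I=\mathsf E\mathsf A=\mathsf A\mathsf E,\qquad\text{where }\mathsf E=\int_0^T\exp(t\mathsf A)\,dt\text{ is invertible.} \tag{B.2}$$

The following lemma drives both local theorems. It is related to the existence of universal nonsingular controls [21], but we give a direct proof.

**Lemma B.1.** *Assume that $\mathsf A$ has no non-zero eigenvalue in $(2\pi i/T)\mathbb Z$, and that its left kernel is spanned by $\gamma\ne0$. Suppose that $z(\theta,w)$ is analytic near the origin of $\mathbb R\times L^1$, with $z(0,0)=0$, $\partial_\theta z(0,0)\ne0$ and*

$$\Phi(z(\theta,w),w)=z(\theta,w). \tag{B.3}$$

*Then $\gamma$ annihilates $\mathcal L(0)$.*

*Proof.* We work in a small open ball of parameters $(\theta,w)$. Let $\Pi=\partial_z\Phi(z(\theta,w),w)$. By (B.2) and continuity, $\Pi-I$ has rank at least $N-1$. Differentiating (B.3) in $\theta$ shows that it is singular. Its left kernel is therefore spanned by a continuous covector $p(\theta,w)$ with $p(0,0)=\gamma$.

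Let $z(t)$ be the solution starting at $z(\theta,w)$, and let $p(t)$ solve

$$\dot p=-p\Big(DZ_0+\sum_jw_jDZ_j\Big)(z(t)),\qquad p(0)=p(\theta,w).$$

Then $p(T)=p(0)\Pi^{-1}=p(0)$. Differentiating (B.3) in $w$ gives $p(T)\,\partial_w\Phi=0$. By variation of constants, this says that

$$\int_0^T\sum_j\tilde w_j(t)\,p(t)Z_j(z(t))\,dt=0\qquad\text{for all }\tilde w\in L^1.$$

Call a vector field $X$ *invisible* if $p(t)X(z(t))=0$ for all $t\in[0,T]$ and all $(\theta,w)$ in the ball. We have shown that $Z_1,\dots,Z_k$ are invisible.

Let $X$ be invisible. Differentiation in $t$ gives

$$p(t)\Big([Z_0,X]+\sum_jw_j(t)[Z_j,X]\Big)(z(t))=0\qquad\text{for almost all }t. \tag{B.4}$$

Fix $(\theta,w)$, a time $t_0$ and a vector $\alpha\in\mathbb R^k$. Replace $w$ by the constant $\alpha$ on a short interval containing $t_0$. The new input is still in the ball, and for it (B.4) holds at $t_0$ by continuity. As the interval shrinks, the new input tends to $w$ in $L^1$, so the new values of $z(t_0)$ and $p(t_0)$ tend to the old ones. Hence (B.4) holds at $t_0$ with $w(t_0)$ replaced by any $\alpha$. It follows that $[Z_j,X]$ is invisible for every $j=0,\dots,k$.

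By induction, all iterated brackets are invisible. Evaluating at $(\theta,w)=(0,0)$, and recalling that $Z_0(0)=0$, proves the lemma. ∎

## C Proofs of the results stated in the main text

### C.1 Proof of Theorem 4.1

Assume statement 2. A solution with a lasting offset that stays in a compact subset of $\mathbb R^d_{>0}$ eventually stays in a set $K$ as in the statement. There $\dot\phi$ has constant sign and is bounded away from zero, while $\phi$ is bounded. This is impossible.

For the converse we combine a duality argument in the spirit of [22, 23] with the backward approximation of [24]. Let $O$ be one of the two open convex sets $\{x\in\mathbb R^d_{>0}:\pm e>0\}$, and let $K\subset O$ be compact. We may assume that $K$ is convex. Let $U=\operatorname{span}\{v_j\}$, and let $\pi$ be the orthogonal projection onto $U^\perp$. The blind polynomials are the polynomials in $z=\pi x$.

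Up to a change of sign, we need such a polynomial with $L_f\phi>0$ on $K$. Suppose there is none. We construct a solution that stays in a compact subset of $O$, so that the system is not resilient.

*Step 1: an averaged trajectory.* The functions $L_f\phi$, with $\phi$ a polynomial in $z$, form a subspace of $C(K)$ that misses the open cone of positive functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\mu$ on $K$ with $\int L_f\phi\,d\mu=0$ for all such $\phi$. By approximation this holds for all $C^1$ functions of $z$.

Let $\sigma$ be the image of $\mu$ under $\pi$, and let $v(z)$ be the conditional mean of $\pi f(x)$ given $\pi x=z$. Then $\operatorname{div}(v\sigma)=0$, and for $\sigma$-almost every $z$

$$v(z)\in\mathcal F(z):=\operatorname{conv}\{\pi f(x):x\in K,\ \pi x=z\}.$$

The superposition principle gives solutions of $\dot z\in\mathcal F(z)$ in $\pi K$ on arbitrarily long intervals. Since $\mathcal F$ has compact graph and convex values, a subsequence converges to a Lipschitz solution $z:[0,\infty)\to\pi K$.

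*Step 2: fast switching.* For each integer $k\ge0$ choose $w^k\in U$ with $z(k)+w^k\in K$. We claim that for every $\eta>0$ there is a continuous piecewise affine $w:[k,k+1]\to U$, with end values $w^k$ and $w^{k+1}$, such that for all $t\in[k,k+1]$

$$\operatorname{dist}(z(t)+w(t),K)\le\eta,\qquad\Big|\int_t^{k+1}\big(\pi f(z+w)-\dot z\big)\,dt'\Big|\le\eta. \tag{C.1}$$

Divide $[k,k+1]$ into intervals $I$ of length $\tau$. The mean of $\dot z$ over $I$ is a finite convex combination $\sum_i\lambda_i\,\pi f(x^i)$, with $x^i\in K$ and $\pi x^i\in z(I)$. Let $w=x^i-\pi x^i$ on a subinterval of length $\lambda_i\tau$. Then both quantities in (C.1) are $O(\tau)$. Now replace the jumps of $w$ by short linear ramps, and join the prescribed end values in the same way. The first quantity remains $O(\tau)$ because $K$ is convex, and the second changes as little as we wish. This proves the claim.

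*Step 3: a true solution.* Choose $\eta_0>0$ such that the closed $2\eta_0$-neighborhood of $K$ lies in $O$. Given $\eta_k$, the claim and Gronwall's inequality provide $\eta_{k+1}\in(0,\eta_k]$ and a function $w$ on $[k,k+1]$, satisfying (C.1) with $\eta\le\eta_0$, with the following property. Every solution of

$$\dot y=\pi f(y+w(t))$$

in $U^\perp$ with $|y(k+1)-z(k+1)|\le\eta_{k+1}$ exists on $[k,k+1]$ and satisfies $|y-z|\le\eta_k$ there.

This defines $w$ on $[0,\infty)$. Solving backward from $y(k)=z(k)$ gives a solution within $\eta_0$ of $z$ on $[0,k]$. As $k\to\infty$, a subsequence converges to a solution $y$ with $|y-z|\le\eta_0$ on $[0,\infty)$.

Then $x=y+w$ solves (3) with the piecewise continuous disturbance $\dot w-(I-\pi)f(x)\in U$. It stays within $2\eta_0$ of $K$, as required. ∎

### C.2 Proof of Theorem 4.2

The implications (e)⇒(a)⇒(b) are immediate. For the others we choose coordinates.

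Let $\xi_i=L_f^ie$ for $0\le i<\rho$, so that $\xi_i=e^{(i)}$ along solutions. By [16, Proposition 4.1.3], these functions extend to analytic coordinates $(\xi,z)$ centered at $c$, with $z\in\mathbb R^N$ and $L_{g_m}z=0$. The system becomes

$$\dot\xi_i=\xi_{i+1}\ \ (i<\rho-1),\qquad\dot\xi_{\rho-1}=a_0(x,w)+a(x)u_m,\qquad\dot z=Q(z,\xi,w),$$

where $a_0$ and $Q$ are affine in $w$. Put $Q_\varepsilon(z,w)=Q(z,(\varepsilon,0,\dots,0),w)$. The solutions with $e\equiv\varepsilon$ are exactly the solutions of

$$\dot z=Q_\varepsilon(z,w), \tag{C.2}$$

with $u_m=-a_0/a$. For $\varepsilon=0$ this is the clamped system.

Let $\mathsf A,\mathsf B,\beta$ be the derivatives of $Q_\varepsilon(z,w)$ at the origin with respect to $z,w,\varepsilon$. Since $a(c)\ne0$, condition (R1) is equivalent to the surjectivity of $(\mathsf A|\mathsf B|\beta)$. By (4), the $\xi_{\rho-1}$-component of $\gamma$ vanishes. Its $z$-component, which we also call $\gamma$, then satisfies

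$$\gamma\mathsf A=0,\qquad\gamma\mathsf B=0,\qquad\gamma\beta=1.$$

Replace $w$ by $\mathsf Kz+w$, with $\mathsf K$ given by pole placement. This changes neither these relations nor $\mathcal L$. By (R3) we may thus assume that $0$ is a simple eigenvalue of $\mathsf A$, and that no other eigenvalue lies on the imaginary axis. In particular, $\gamma$ does not vanish on $\ker\mathsf A$. It follows that

$$(z,\varepsilon)\mapsto(\mathsf Az+\beta\varepsilon,\ \gamma z)\quad\text{is invertible.} \tag{C.3}$$

Indeed, for an element of the kernel, applying $\gamma$ to the first component gives $\varepsilon=0$, and then $z\in\ker\mathsf A\cap\ker\gamma=\{0\}$.

**(b)⇒(c).** Let $\Phi_\varepsilon$ be the time-$T$ map of (C.2), and consider the equations

$$\Phi_\varepsilon(z,w)-z=0,\qquad\gamma z=\theta.$$

Their linearization in $(z,\varepsilon)$ at the origin is $(\mathsf E(\mathsf Az+\beta\varepsilon),\gamma z)$, which is invertible by (B.2) and (C.3). They therefore have an analytic solution $z(\theta,w),\varepsilon(\theta,w)$ on a ball of $\mathbb R\times L^1$, vanishing at the origin.

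Suppose that $\varepsilon\not\equiv0$. By density, $\varepsilon(\theta,w)\ne0$ for some $\theta$ and some $T$-periodic trigonometric polynomial $w$. The function $\tau\mapsto\varepsilon(\tau\theta,\tau w)$ is analytic on $[0,1]$ and not identically zero, so it is non-zero for all small $\tau>0$. The corresponding solutions are $T$-periodic false steady states. By (C.2), $x-c$ and $u$ are $O(\tau)$, and so is each of their derivatives. This contradicts (b).

Hence $\varepsilon\equiv0$. Since $\gamma\,\partial_\theta z=1$, Lemma B.1 applies to the clamped system and gives (c).

**(c)⇒(d).** By (C.3), the equations $Q_\varepsilon(z,0)=0$, $\gamma z=\theta$ define an analytic curve of steady pairs. Constant disturbances are rejected, so $\varepsilon=0$ on it. We obtain a curve $c_\theta$ of equilibria of $Z_0$. Its tangent $c_0'$ at $\theta=0$ spans $\ker\mathsf A$, and $\gamma c_0'=1$.

Choose $X_1,\dots,X_k$ in the Lie algebra of the $Z_j$ whose values at $0$ form a basis of $\mathcal L(0)$. Writing $\exp(tX)$ for the flow of $X$, set

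$$\Psi(\theta,t)=\exp(t_1X_1)\circ\dots\circ\exp(t_kX_k)(c_\theta).$$

By (c) we have $c_0'\notin\mathcal L(0)$, so $\Psi$ parametrizes an analytic submanifold $\mathcal M\subset H$ of dimension $k+1$. For fixed $\theta$, the image of $\Psi(\theta,\cdot)$ lies in the leaf through $c_\theta$. This leaf has dimension $k$ by (R4), so the image is open in it. Hence all the $Z_j$ are tangent to the level sets of $\theta$ in $\mathcal M$.

Extend $(\theta,t)$ to analytic coordinates $(\phi,t,\zeta)$ on $H$, with $\mathcal M=\{\zeta=0\}$ and $\phi=\theta$ on $\mathcal M$. As functions of $z$, both $\phi$ and $\zeta$ are defined on a full neighborhood of $c$. Their time derivatives $d\phi\,Q$ and $d\zeta\,Q$ vanish when $\xi=0$ and $\zeta=0$, for every $w$. They are therefore combinations of the coordinates $\xi_i$ and $\zeta_i$ with analytic coefficients. This is (5).

Linearizing (5) at $(c,0)$ gives

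$$d\zeta\,(\mathsf A|\mathsf B|\beta)=(\mathsf C\,d\zeta\,|\,0\,|\,b_0),\qquad d\phi\,(\mathsf A|\mathsf B|\beta)=(s\,d\zeta\,|\,0\,|\,r_0).$$

So $\mathsf C(c,0)$ represents the map induced by $\mathsf A$ on $\mathbb R^N/T_0\mathcal M$. The eigenvector of the simple eigenvalue $0$ lies in $T_0\mathcal M$. Thus $\mathsf C(c,0)$ has no eigenvalue on the imaginary axis.

Finally, the covector $\ell=d\phi-s\,\mathsf C^{-1}d\zeta$ is non-zero, because $\ell c_0'=1$. It satisfies

$$\ell\,(\mathsf A|\mathsf B|\beta)=(0\,|\,0\,|\,r_0-s\,\mathsf C^{-1}b_0).$$

Since $(\mathsf A|\mathsf B|\beta)$ is surjective, the gain is non-zero.

**(d)⇒(e).** Denote values at $(c,0)$ by a bar. Along a $\delta$-small solution, the coefficients in (5) differ from their barred values by $O(\delta)$, and their time derivatives up to order $\rho-1$ are $O(\delta)$.

We look for a bounded row vector $p(t)$ with $\dot p=-p\,\mathsf C-s$. Write $p=\bar p+\tilde p$ with $\bar p=-\bar s\,\bar{\mathsf C}^{-1}$. The equation becomes

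$$\dot{\tilde p}+\tilde p\,\bar{\mathsf C}=-(\bar p+\tilde p)(\mathsf C-\bar{\mathsf C})-(s-\bar s).$$

Since $\bar{\mathsf C}$ has no eigenvalue on the imaginary axis, the operator on the left has a bounded right inverse on $L^\infty[0,\infty)$. For small $\delta$, the contraction principle gives a solution $\tilde p=O(\delta)$. By the equation, its derivatives up to order $\rho$ are also $O(\delta)$.

With $\alpha_i=r_i+p\,b_i$, equations (5) give

$$\frac d{dt}(\phi+p\,\zeta)=\sum_{i<\rho}\alpha_i\,e^{(i)}.$$

Integrate the $i$th term by parts $i$ times. All boundary terms are bounded, so

$$\sup_{t\ge0}\Big|\int_0^t\tilde r\,e\,dt'\Big|<\infty,\qquad\text{where }\tilde r=\sum_{i<\rho}(-1)^i\alpha_i^{(i)}.$$

The function $\tilde r$ differs from the gain by $O(\delta)$. For small $\delta$ it has constant sign and is bounded away from zero. If $x_n$ does not oscillate around $q$, then eventually $e\ge0$ or eventually $e\le0$, and therefore $\int_0^\infty|e|\,dt<\infty$. ∎

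### C.3 Proof of Corollary 4.3

The direction of the load is not in $\mathcal S$, so ACR implies that constant disturbances are rejected. We have $\rho=m=1$, so Theorem 4.2 gives local resilience.

In the construction above, $\mathcal M$ is now the curve $c_\theta$, and the clamped system reads $\dot\phi=s\,\zeta$, $\dot\zeta=\mathsf C\,\zeta$. Under the additional assumption, all eigenvalues of $\bar{\mathsf C}$ have negative real part. For complex initial values near $0$, the solution then stays near $0$ and $\zeta(t)$ decays exponentially, uniformly in the initial value. Hence

$$\phi_\infty(z(0))=\lim_{t\to\infty}\phi(z(t))$$

is analytic. It is constant along clamped solutions and equals $\theta$ on $\mathcal M$. As a function of $z$ it is blind to the load, and $\dot\phi_\infty=r(x)\,e$ with $r$ analytic. Since $d\phi_\infty\,(\mathsf A|\beta)=(0\,|\,r(c))$ and $d\phi_\infty(0)\ne0$, we get $r(c)\ne0$. ∎

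### C.4 Proof of Theorem 5.1

The uncontrollable eigenvalues of $(J,G)$ are eigenvalues of $J$, and they are non-zero by nondegeneracy. After a feedback $u=\mathsf K(x-c)+w$, we may therefore assume that $J_{\mathsf K}=J+G\mathsf K$ has no eigenvalue in $(2\pi i/T)\mathbb Z$. For each small $w\in L^1$, there is then a unique $T$-periodic solution near $c$, and its initial point $x(w)$ is analytic in $w$.

**(a)⇒(b).** The integral $\mu(w)$ of $h$ over this solution is analytic on a ball of $L^1$. If $w$ is a trigonometric polynomial in the ball, then (a) gives $\mu(\tau w)=0$ for small $\tau$, and hence for $\tau=1$. By density, $\mu\equiv0$.

So $(x(w),\theta)$ is a fixed point of the time-$T$ map of the extended system, for every $\theta$. The Jacobian of that system is

$$\begin{pmatrix}J_{\mathsf K}&0\\dh(c)&0\end{pmatrix}.$$

Its left kernel is spanned by $(-\gamma,1)$, where $\gamma=dh(c)J_{\mathsf K}^{-1}$. By Lemma B.1, this covector annihilates the fields $(g_j,0)$ and all brackets $(X,h_X)$ at $c$. In particular $\gamma G=0$, and so $\gamma J=dh(c)$.

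**(b)⇒(c).** The leaf of the extended system through $(c,0)$ has its tangent space there inside the graph of $\gamma$. A small piece of the leaf is therefore the graph of an analytic function $\phi$ over a submanifold $\mathcal N\ni c$, of some dimension $k$. Tangency of $(X,h_X)$ to the graph means that $X$ is tangent to $\mathcal N$ and

$$d\phi(X)=h_X\quad\text{on }\mathcal N. \tag{C.4}$$

This includes $L_f\phi=h$ and $L_{g_j}\phi=0$.

Choose $X_1,\dots,X_k$ among the fields and their brackets so that they form a basis of $T_c\mathcal N$ at $c$. Solving (C.4) for these fields by Cramer's rule shows that $d\phi$ is rational.

The algebraic set $\mathcal W=\{f\wedge X_1\wedge\dots\wedge X_k=0\}$ contains $\mathcal N$. Fix a complement $V'$ of $T_c\mathcal N$ in $V$, and let $\pi_x$ be the projection onto $V'$ along the span of the $X_i(x)$. Near $c$, the set $\mathcal W$ is defined by $\pi_xf(x)=0$. The derivative of this map at $c$ is $\pi_cJ$. It is onto $V'$, because $\operatorname{Im}J+\operatorname{Im}G=V$ and $\operatorname{Im}G\subset T_c\mathcal N$. So near $c$ the set $\mathcal W$ is a manifold of dimension $k$, and it coincides with $\mathcal N$.

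**(c)⇒(a).** The system restricts to $\mathcal N$, and the restriction of $J_{\mathsf K}$ to $T_c\mathcal N$ has no eigenvalue in $(2\pi i/T)\mathbb Z$. For each small $w$ there is thus a small $T$-periodic solution in $\mathcal N$. By uniqueness, all small $T$-periodic solutions lie in $\mathcal N$. There $h=\dot\phi$, which integrates to zero.

**The accessible case.** All brackets are tangent to $\mathcal N$, so $\mathcal N$ is open. The identities (C.4) follow from $L_f\phi=h$ and $L_{g_j}\phi=0$, and they determine $d\phi$. Thus $\omega=d\phi$ is a closed rational form on $c+V$, and Lemma A.1 gives (6).

The identities $\omega(X)=h_X$ hold as identities of rational functions. At any point of $\Omega$, Cramer's rule expresses $\omega$ with a denominator that does not vanish at that point. By Lemma A.1, the expression (6) has no singularity in $\Omega$.

The complement of $\Omega$ is closed and is a union of leaves. It is therefore invariant, forward and backward in time, under piecewise constant disturbances, and by $L^1$ approximation under all disturbances. So $\Omega$ is invariant too. Along a solution in $\Omega$ we have $\omega(\dot x)=h$, and integration gives the last claim. ∎

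## D Applications to the systems introduced in the main text

### D.1 The illustrative example

Put $\nu=\kappa_7/\kappa_2$, $\Delta=\kappa_3x_B-\kappa_2x_C$ and $y=x_B+(x_D+x_E)/2$. The disturbed equations of (1) are

$$\begin{aligned}
\dot x_A&=-\kappa_1x_Ax_B+\kappa_7x_C+u_2, &\dot x_B&=-x_B\Delta-\kappa_4x_B+\kappa_5x_E^2-u_1,\\
\dot x_C&=\kappa_1x_B(x_A-q)+(\nu+x_B)\Delta,\qquad &\dot y&=-x_B\Delta,\\
\dot x_D&=2\kappa_6x_E^2-\kappa_8x_D.
\end{aligned}$$

At a positive steady pair $\Delta=0$, and hence $x_A=q$. Fix a positive steady state $c$.

*The load $u_2$ alone.* Here $\rho=1$. In the coordinates $z=(x_B,x_C,x_D,x_E)$,

$$\mathsf A=\begin{pmatrix}-\kappa_3c_B-\kappa_4&\kappa_2c_B&0&2\kappa_5c_E\\ \kappa_3(\nu+c_B)&-\kappa_2(\nu+c_B)&0&0\\0&0&-\kappa_8&4\kappa_6c_E\\2\kappa_4&0&\kappa_8&-4(\kappa_5+\kappa_6)c_E\end{pmatrix},\qquad\beta=\begin{pmatrix}0\\\kappa_1c_B\\0\\0\end{pmatrix}.$$

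The matrix $\mathsf A$ is irreducible, has non-negative off-diagonal entries, and has the positive left null vector $(1,\frac{c_B}{\nu+c_B},\frac12,\frac12)$. The Perron–Frobenius theorem gives (R3). The null vector does not annihilate $\beta$, which gives (R1). Since $m=1$, the system is locally resilient.

*The flux $u_1$ alone.* Now $x_A+x_C+y$ is conserved, $\rho=2$, and we may take $z=(x_C,x_D)$. If $x_A\equiv q+\varepsilon$, then $x_B=\kappa_7x_C/(\kappa_1x_A)$ and $\dot x_C=-\varepsilon\kappa_1x_B^2/\nu$. So the first row of $\mathsf A$ is zero, its other eigenvalue is $-4\kappa_6c_E-\kappa_8$, and the first entry of $\beta$ is non-zero. Again (R1) and (R3) hold, and the system is locally resilient.

*Both disturbances.* In the coordinates $(x_B,x_C,y,x_D)$ on $H$, we have

$$Z_1=-\frac{\partial}{\partial x_B},\qquad\gamma=\frac{c_B\,dx_C+(\nu+c_B)\,dy}{\kappa_1c_B^2}.$$

The $x_C$- and $y$-components of $[Z_1,[Z_1,Z_0]]$ are $2\kappa_3$ and $-2\kappa_3$. This gives (7).

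The false steady states can be constructed explicitly. Prescribe a smooth positive periodic function $x_B=b(t)$, and denote averages over a period by $\langle\cdot\rangle$. For constant $x_A$, the equation

$$\dot x_C=\kappa_1x_Ab+\kappa_3b^2-(\kappa_7+\kappa_2b)x_C$$

has a unique periodic solution $x_A\chi_1+\chi_0$, where $\chi_0,\chi_1>0$ do not depend on $x_A$. The function $y$ is periodic exactly when $\langle b\Delta\rangle=0$, that is, when

$$x_A=\frac{\kappa_7\langle\chi_0\rangle}{\kappa_2\langle b\chi_1\rangle}. \tag{D.1}$$

Recall that $x_E=2(y-b)-x_D$. If $y(0)$ is large, the scalar equation for $x_D$ points inward at both ends of $[0,\min_t2(y-b)]$. So it has a periodic solution with $x_D,x_E>0$. If $b$ is close to $c_B$, we can instead take $y(0)=y(c)$, and the implicit function theorem gives a periodic $x_D$ close to $c_D$. The equations for $x_A$ and $x_B$ then define $u_2$ and $u_1$. In the second case they are small whenever $b-c_B$ is small in $C^1$.

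It remains to compare $x_A$ with $q$. Put

$$\alpha=\kappa_1x_A/\kappa_7,\qquad\lambda=\kappa_1q/\kappa_7,\qquad P=\alpha b-x_C,\qquad W=\kappa_7+\kappa_2x_C/\alpha.$$

Then

$$\dot x_C=\kappa_7P+b\Delta=WP+\frac{\kappa_2}{\alpha}P^2-\kappa_2(\alpha-\lambda)b^2.$$

The first equality gives $\langle P\rangle=0$. Since $W$ is a function of $x_C$, we also have $\langle\dot x_C/W\rangle=0$. Dividing by $W$ and averaging therefore gives

$$\alpha(\alpha-\lambda)\langle b^2/W\rangle=\langle P^2/W\rangle.$$

Hence $x_A\ge q$. Equality forces $P\equiv0$, and then $x_C$ and $b$ are constant. So every non-constant profile gives $x_A>q$.

### D.2 The EnvZ-OmpR system

Let $g$ be the unit vector of $X_7$, and let $c$ be any positive steady state of (2). The space $V$ consists of the variations that preserve the total amount of EnvZ.

We first check nondegeneracy. Since $m=1$, it suffices to show that $\ker(J|G)$ has dimension at most one. Let $(\delta x,\delta u)$ lie in this kernel. Then $\delta u=0$, because $g\notin\mathcal S$. With $\eta_i=\delta x_i/c_i$, the linearized steady state equations reduce to

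$$\eta_1=\eta_2=\eta_3=\eta_6=\eta_8=\eta_4+\eta_5=\eta_1+\eta_7.$$

These leave $\eta_1$ and $\eta_4$ free, and conservation of EnvZ determines $\eta_4$ from $\eta_1$. So $c$ is nondegenerate.

Take $h=e$. By nondegeneracy, the only candidate in 5.1(b) is $\gamma=d\psi/c_1$, where $\psi$ is the linear CI of Section 2.2.

Put $f_1=[g,f]=\partial f/\partial x_7$ and $f_0=f-e\,f_1$. The pairs $(f_1,1)$ and $(f_0,0)$ are polynomial combinations of the extended fields and their brackets. The same is then true of $(X,0)$, where $X=[f_1,[f_1,f_0]]$. Condition 5.1(b) would thus force $\gamma X(c)=0$.

Write $L_i=L_{f_i}$. From $L_f\psi=x_1e$ we get $L_0\psi=0$ and $L_1\psi=x_1$. Since $f_0(c)=0$,

$$L_X\psi(c)=\big(L_1^2L_0-2L_1L_0L_1+L_0L_1^2\big)\psi(c)=-2L_1L_0x_1(c).$$

Finally,

$$L_0x_1=-(\kappa_1+\kappa_9q)x_1+\kappa_2x_2+(\kappa_{10}+\kappa_{11})x_8,\qquad L_1=\kappa_9x_1(\partial_8-\partial_1-\partial_7).$$

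So $\gamma X(c)$ equals the non-zero quantity (8). By Theorem 5.1, for every nonresonant period there are arbitrarily small periodic loads, with periodic responses near $c$, under which the mean of OmpR-P differs from its ACR value.
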